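# Without the PL Condition, the Optimal Dimension-Free Rate of Primal-Dual Actor-Critic Is Polylogarithmic, and Temporal Difference Learning Has None

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a fixed point of actor-critic updates with weight decay can be found when the actor and critic are arbitrary smooth functions of their parameters. No Polyak-Łojasiewicz (PL) condition is imposed. For the primal-dual formulation on a finite state space $\mathcal S$, we give an algorithm with rate $\mathcal O((|\mathcal S|/\ln N)^{1/4})$, where $N$ is the number of gradient queries. The rate does not depend on the number $d$ of parameters. The logarithm is unavoidable: on every MDP with at least two states, the optimal dimension-free rate is $(\ln N)^{-\Theta(1)}$. The proof shows that minimax optimization is exponentially hard even when the players interact only through one product $f(\omega)g(u)$.

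We also classify all smooth update rules that train a single network. Either the rule is a gradient and $\mathcal O(\epsilon^{-2})$ queries suffice, or finding its fixed point to constant accuracy takes $2^{\Theta(d)}$ queries. The second case includes Q-learning, and on-policy temporal difference learning on every irreversible chain.

## 1 Introduction

An actor-critic method trains a policy together with an estimate of its value (Konda and Tsitsiklis, 1999). In practice both are nonlinear functions of many parameters, and the updates do not descend a common objective. Gradient descent reaches a stationary point of any bounded smooth objective at a polynomial rate that ignores the number of parameters. A basic question is whether actor-critic admits a comparable guarantee.

The primal-dual formulation of Dai et al. (2018) is a natural place to look, because the actor and the critic play a zero-sum game on one Lagrangian. Dong, Shen, Xu and Wang (2022) study this game under a PL condition on the dual variables. They ask whether the condition can be verified, and whether it can be removed while keeping a polynomial rate. General minimax problems are now known to need exponentially many queries (Bernasconi et al., 2026a). This does not decide the question for a given MDP, where the two networks communicate through only $|\mathcal S|$ numbers.

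We answer both questions for finite MDPs. The PL condition holds only when the Lagrangian ignores the dual variables (Proposition 5.1). Without it, we measure convergence by the size of the descent-ascent update, with the parameters confined by weight decay or projection. We prove the following.

- **A dimension-free rate exists** (Theorem 5.1). An $\epsilon$-stationary point can be found with $\exp(\mathcal O(|\mathcal S|\epsilon^{-4}))$ queries, however large the networks are.
- **It cannot be polynomial** (Theorem 5.2). With weight decay, every algorithm needs $\exp(\epsilon^{-c})$ queries on every MDP with at least two states. With projection, four states suffice.

Our analysis extends to the updates used in classical actor-critic, where the situation is worse (Theorem 5.3). A nonlinear temporal difference (TD) critic has no dimension-free rate at all on an irreversible chain. This holds on-policy, with three states and a known model. The primal-dual formulation therefore has a provable advantage, which is lost if the actor and critic share parameters.

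## 2 Related Works

| | Problem | Result |
|---|---|---|
| (1) | Minimax with one-sided PL | $\tilde{\mathcal O}(\epsilon^{-2})$ queries |
| (2) | Minimax with unrestricted coupling | Exponential lower bound |
| (3) | Nonlinear TD | The TD iteration can diverge |
| This work | Primal-dual, any finite MDP with at least two states | $\exp(\epsilon^{-\Theta(1)})$ queries, uniformly in $d$ |
| This work | Any non-gradient rule, one network | $2^{\Theta(d)}$ queries at constant $\epsilon$ |

Table 1: (1) Nouiehed et al. (2019); (2) Bernasconi et al. (2026a); (3) Tsitsiklis and Van Roy (1997).

**Analysis of Nonlinear Critics.** Tsitsiklis and Van Roy (1997) give a three-state example in which nonlinear TD diverges. Ollivier (2018) observes that TD is a gradient method on reversible chains, and Brandfonbrener and Bruna (2020) extend the divergence example to irreversible chains. These negative results concern one iteration. Gradient TD methods (Maei et al., 2009) avoid divergence by descending a surrogate objective, whose stationary points need not be TD fixed points. Theorem 5.3 rules out every query-efficient method for finding the fixed point itself.

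**Complexity of Nonconvex Minimax Problems.** Daskalakis et al. (2021) prove hardness under coupled constraints. Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026a, 2026b) prove it under product constraints. In these constructions the players interact through a growing number of coordinates. Our Lemma C.1 adapts the gadget of the latter papers and is not claimed as new.

The new step reduces the interaction to one scalar product. The result is the simplest hidden bilinear game of Vlatakis-Gkaragkounis et al. (2019), with weight decay added. This step borrows the discretized action of Chaperon (1984) and the standard symplectic device of subtracting two generating functions. The fixed-point argument in our upper bound resembles existence proofs for forward-backward systems in mean field games (Lasry and Lions, 2007).

**Complexity of Fixed Points.** Lemma A.1 builds on the hidden path of Hirsch et al. (1989) and its constant-accuracy Euclidean version (Rubinstein, 2016). It hides the path with random vectors, as in Carmon et al. (2020). What we add is that the hard field can be generated by three scalar functions, which lets it fit inside a fixed MDP.

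## 3 Preliminaries

Fix a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in(0,1)$, an initial distribution $\mu_0$, and a rollout length $k\ge0$. For a value table $V\in\mathbb R^{\mathcal S}$, a start distribution $\alpha$ and a policy $\pi$, the Lagrangian of Dai et al. (2018) is

$$
L(V,\alpha,\pi)=(1-\gamma^{k+1})\mathbb E_{\mu_0}[V(s)]+\mathbb E^\pi_{s_0\sim\alpha}\Big[\sum_{t=0}^k\gamma^tR(s_t,a_t)+\gamma^{k+1}V(s_{k+1})-V(s_0)\Big].
$$

The critic $V_\omega$ minimizes $L$. The dual variables $\alpha_u,\pi_\theta$, with $z=(u,\theta)$, maximize it. We write $L(V,z)=L(V,\alpha_u,\pi_\theta)$. For a weight decay $\rho\in(0,1]$, let

$$
L_\rho(\omega,z)=L(V_\omega,z)+\tfrac\rho2\|\omega\|^2-\tfrac\rho2\|z\|^2 .
$$

A point is **$\epsilon$-stationary** if $\|\nabla L_\rho(\omega,z)\|\le\epsilon$. These are the approximate fixed points of gradient descent ascent (GDA). We use this criterion because the envelope $\max_zL$ need not be differentiable without the PL condition.

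Some confinement of the parameters is needed for the criterion to distinguish the two players. With none, one could minimize $L$ over both. Projection is treated in Proposition 5.2.

## 4 Forward-Backward GDA for Actor-Critic Methods

**Algorithm 1** Forward-Backward GDA

1. **Input:** step size $\eta$, length $T$, accuracy $\epsilon$, and a grid $\mathcal G$ of mesh $\zeta$ in the cube $[-D,D]^{\mathcal S}$ of value tables.
2. **for** each $(v_0,\dots,v_{T-1})\in\mathcal G^T$ **do**
3. &emsp; Set $z_T=0$ and $\omega_0=0$.
4. &emsp; For $t=T-1,\dots,0$, set $z_t=z_{t+1}+\eta\big(\nabla_zL(v_t,z_{t+1})-\rho z_{t+1}\big)$.
5. &emsp; For $t=0,\dots,T-1$, set $\omega_{t+1}=\omega_t-\eta\nabla_\omega L_\rho(\omega_t,z_{t+1})$.
6. &emsp; If some $(\omega_t,z_{t+1})$ is $\epsilon$-stationary, **return** it.

In ordinary GDA the critic lowers the Lagrangian and the actor raises it, so their progress can cancel forever. Algorithm 1 runs the actor backward in time. Read forward, both players then lower the Lagrangian.

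The price is that each pass needs the output of the other. The actor, however, needs only the critic's value tables. We can therefore search over $|\mathcal S|T$ numbers, regardless of the number of parameters.

## 5 Convergence Analysis

We assume only boundedness and smoothness.

**Assumption 5.1 (Bounded reward and critic).** $|R(s,a)|\le1$ and $|V_\omega(s)|\le D:=1+1/(1-\gamma)$.

**Assumption 5.2 (Smooth parametrization).** The functions $V_\omega(s)$, $\log\alpha_u(s)$ and $\log\pi_\theta(a|s)$ are $C^2$ in their parameters, with gradients and Hessians of norm at most $1$.

It follows that $|L|\le B:=4D$. Differentiating the trajectory probabilities gives a constant $C=\mathcal O((k+1)^2D)$, $C\ge1$, with two properties. First, $\nabla L_\rho$ is $C$-Lipschitz. Second, $\nabla_zL(V,z)-\rho z$ is $C$-Lipschitz in $z$ and in $V\in[-D,D]^{\mathcal S}$, with the sup norm on $V$.

**Definition 5.1 (Queries).** An algorithm knows the MDP and $\rho$. A query returns the values and gradients of all network outputs at a chosen parameter. The algorithm may be randomized and must succeed with probability at least $1/2$ on every admissible parametrization.

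Our lower bounds remain valid if queries return derivatives of all orders. Since the model is known, they also cover sampled and adaptive gradient methods.

We first explain why the PL condition has to be dropped.

**Proposition 5.1.** *Fix $\omega$. Suppose that for some $\mu>0$ and all $z$,*
$$\tfrac12\|\nabla_zL(V_\omega,z)\|^2\ge\mu\Big(\sup_{z'}L(V_\omega,z')-L(V_\omega,z)\Big).$$
*Then $L(V_\omega,\cdot)$ is constant.*

*Proof.* Run gradient descent in $z$ from any $z_0$. The function is smooth and bounded below, so its values do not increase and its gradients tend to zero. By the inequality, the values tend to the supremum. Hence $z_0$ attains the supremum. ∎

Our main results need no such condition.

**Theorem 5.1.** *Let $\epsilon\in(0,1)$, $\eta=1/C$, $T=\lceil16BC/\epsilon^2\rceil$ and $\zeta=\epsilon4^{-T}/(4C)$. Under Assumptions 5.1 and 5.2, Algorithm 1 returns an $\epsilon$-stationary point after*
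$$N=\exp\big(\mathcal O(|\mathcal S|B^2C^2\epsilon^{-4})\big)$$
*queries, for every $\rho\in(0,1]$ and any number of parameters.*

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Fix any finite MDP with $|\mathcal S|\ge2$ and any $k$. For every sufficiently small $\epsilon$ there are $\rho\in(0,1]$ and $d\le1/\epsilon$ such that finding an $\epsilon$-stationary point, for networks with $d$ parameters satisfying Assumptions 5.1 and 5.2, requires $\exp(\epsilon^{-c})$ queries.*

Thus the best accuracy that $N$ queries guarantee for all $d$ and $\rho$ is $(\ln N)^{-\Theta(1)}$. The condition $|\mathcal S|\ge2$ is sharp. With one state, $L$ does not depend on $V$, and gradient ascent needs only $\mathcal O(\epsilon^{-2})$ queries.

*Proof sketch.* For Theorem 5.1, Brouwer's theorem gives a guess with $v_t=V_{\omega_t}$ for all $t$. Along that run, $L_\rho$ falls at each step by $\eta/2$ times the squared gradient. It can fall by only $2B$ in total.

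For Theorem 5.2, each player minimizes the action of a path of the same nonlinear oscillator. The paths share only their last point. At a stationary point they also share their last momentum, so they are the same orbit. Their initial conditions force this orbit to rest at the origin. There the action of a long path has many directions of negative curvature. One scalar interaction therefore holds the minimizing player at a saddle of high index, and we place a hard minimax problem inside that saddle. ∎

The complete proofs are in Appendices B and C, as is the following variant.

**Proposition 5.2.** *Set $\rho=0$, constrain $\omega$ and $z$ to balls centered at the origin, and measure stationarity by the length of the projected GDA step divided by $\eta$. The query bound of Theorem 5.1 still holds. The lower bound of Theorem 5.2 holds, for suitable radii, on every MDP with $|\mathcal S|\ge4$.*

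**Extension to Temporal Difference Learning and Other Update Rules.** Let $\Omega\subset\mathbb R^p$ be a bounded open convex set of tables. Let $F:\Omega\to\mathbb R^p$ be a $C^\infty$ tabular update rule with bounded Jacobian. A network $V:\mathbb R^d\to\Omega$, whose coordinates have gradients and Hessians of norm at most $1$, is trained by stepping against

$$
F_\rho(\omega)=\rho\omega+\sum_{i=1}^pF_i(V_\omega)\nabla_\omega V_\omega(i).
$$

This field has a zero by Brouwer's theorem. The task is to find $\omega$ with $\|F_\rho(\omega)\|\le\epsilon$.

**Theorem 5.3.**

1. *If the Jacobian of $F$ is symmetric everywhere, then $\mathcal O(\epsilon^{-2})$ queries suffice for all $d$ and $\rho$.*
2. *Otherwise there is $c_F>0$ such that, for all fixed $\rho\le c_F$ and $\epsilon\le c_F\sqrt\rho$, the query complexity is $2^{\Theta(d)}$.*

**Corollary 5.1.** *The second case applies to:*

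- *TD(0) with positive state weights $w$, exactly when $w(s)P_\pi(s'|s)\ne w(s')P_\pi(s|s')$ for some $s,s'$. On-policy, this means that the chain is irreversible.*
- *Q-learning with positive weights, on every MDP with at least two actions.*
- *Primal-dual actor-critic with one shared network, on every MDP with at least two states.*

Appendix D contains the proofs.

## 6 Conclusion and Future Works

For smooth networks on a fixed MDP, we found three regimes. Gradient rules have a polynomial dimension-free rate. Primal-dual actor-critic with separate networks has a polylogarithmic one. Non-gradient rules on a single network have none.

The exponents in Theorems 5.1 and 5.2 do not match, and our $c$ is small. The weight decay in Theorem 5.2 shrinks polynomially with $\epsilon$, and the case of fixed $\rho$ is open. The results concern stationarity rather than policy quality, and the hard networks are specially designed. They show that a polynomial guarantee must use more about the architecture than smoothness.

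## A Notations and auxiliary Lemmas

### A.1 Notations

The letters $c$ and $K$ denote small and large positive absolute constants, which may change between lines. A point is *$\delta$-critical* for a function if the gradient there has norm at most $\delta$. Symbols introduced inside a proof are local to it.

Fix an odd $C^\infty$ function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, $0\le\sigma'\le1$ and $|\sigma|\le2$, which is constant on $[3,\infty)$. Let $U(t)=\int_0^t\sigma$.

### A.2 Proof of Lemma A.1

**Lemma A.1.** *There is an absolute $\delta_0>0$ such that, for all large $n$, there are random $C^\infty$ functions $h,X,Y$ on $\mathbb R^n$ with the following properties. They are supported in the ball of radius $13$, and their derivatives of orders zero to three have norm at most $K$. Let*
$$\Lambda(x)=x+\nabla h(x)+X(x)\nabla Y(x).$$
*Any algorithm making at most $e^{cn}$ queries to all derivatives of $h,X,Y$ queries a point with $\|\Lambda(x)\|<\delta_0$ with probability at most $1/4$.*

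*Proof.* **The path.** Fix a unit vector $e$. Let $N=\lfloor e^{cn}\rfloor$ and $m=5N+5$. Draw $v_1,\dots,v_m$ independently and uniformly from the unit sphere of $e^\perp$. For small $c$, with probability $1-o(1)$ we have $|\langle v_i,v_j\rangle|\le0.01$ for all $i\ne j$. We construct the functions on this event.

Choose a smooth $b:\mathbb R\to[0,1]$ supported in $[-2,2]$ and nondecreasing on $(-\infty,0]$, with $b'>0$ on $[-7/4,-1/2]$ and $b(-3/2)\ge1/2$. Define

$$
\Gamma(t)=4\sigma(t/4)\,e+\sum_{j=1}^mb(t-j-3)\,v_j,\qquad t\in[-4,m+2].
$$

Then $\Gamma(t)=te$ for $t\le2$, $\|\Gamma\|\le12$, and $\langle\Gamma',e\rangle\ge0$. At most four terms of the sum are nonzero, so each derivative of $\Gamma$ is bounded independently of $n$.

For $t\ge5/2$, let $j(t)$ be the integer with $t-j(t)-3\in[-3/2,-1/2)$. We claim that

$$\|\Gamma(t')-\Gamma(t)\|\ge c\min\{1,t'-t\}\qquad(t<t').\tag{1}$$

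If $t'<5/2$, this follows from the $e$-coordinate. Otherwise the coefficient of $v_{j(t')}$ changes by at least $c\min\{1,t'-t\}$. The difference involves at most eight nearly orthonormal $v_j$, so (1) follows.

Let $r(x)$ be the distance from $x$ to the path, and fix a small absolute $\delta\le1/120$. Suppose $r(x)<6\delta$. By (1), all $t$ with $\|x-\Gamma(t)\|<6\delta$ lie in an interval of length $K\delta$. On that interval $\|x-\Gamma(t)\|^2$ is strongly convex, so the nearest parameter $t(x)$ is unique. Away from the endpoints, the implicit function theorem gives

$$
\nabla t=\frac{\Gamma'}{\|\Gamma'\|^2-\langle x-\Gamma,\Gamma''\rangle}.
$$

Thus $\nabla t$ is a positive multiple of $\Gamma'$, has norm at least $c$, and is orthogonal to $\nabla r$. Differentiating again bounds each derivative of $t$ and $r^2$ independently of $n$.

**The field.** Choose smooth cutoffs with values in $[0,1]$ as follows.

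- $a_+(t)$ is supported in $[-3,m]$, is nondecreasing on $[-3,-2]$, and equals $1$ on $[-2,m-1]$.
- $a_-(t)$ is supported in $[1,m]$ and equals $1$ on $[2,m-1]$.
- $\chi_+(r)$ equals $1$ for $r\le\delta$ and $0$ for $r\ge2\delta$.
- $\chi_-(r)$ is supported in $[2\delta,5\delta]$ and equals $1$ on $[3\delta,4\delta]$.

Let $M$ be a large absolute constant. Choose a smooth nondecreasing $W(r)$ that is constant near $0$, vanishes for $r\ge4\delta$, and has $W'\ge M$ on $[\delta,3\delta]$. Define real functions $h_0,X_0,Y$, vanishing for $r\ge5\delta$, by

$$
h_0=a_+W,\qquad X_0+\mathrm iY=\sqrt M\big(a_+\chi_+\exp(-\mathrm it)+a_-\chi_-\exp(\mathrm it)\big).
$$

Put $h=h_0-X_0Y$ and $X=2X_0$. Then $\nabla h+X\nabla Y=\nabla h_0+X_0\nabla Y-Y\nabla X_0$. Since $\chi_+$ and $\chi_-$ do not overlap,

$$
\Lambda=x+a_+W'\,\nabla r+\big(a_+'W-Ma_+^2\chi_+^2+Ma_-^2\chi_-^2\big)\nabla t .
$$

We check that $\|\Lambda\|\ge\delta$ unless $r<5\delta$ and $t>m-1$. If $r\ge5\delta$ or $t\le-3$, then $\Lambda=x$, and $\|x\|\ge5\delta$ because $\Gamma(0)=0$. In the remaining regions one component of $\Lambda$ is bounded away from zero:

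| Region | Direction | Component |
|---|---|---|
| $t\in[-3,2]$, $r\ge\delta$ | $\nabla r$ | $r+a_+W'\ge\delta$ |
| $t\in[-3,2]$, $r<\delta$ | $e$ | $t+a_+'W-Ma_+^2\le-2$ |
| $t\in[2,m-1]$, $r\le\delta$ or $r\in[3\delta,4\delta]$ | $\nabla t$ | at least $cM-13$ in absolute value |
| $t\in[2,m-1]$, $r\in[\delta,3\delta]$ | $\nabla r$ | at least $M-13$ |
| $t\in[2,m-1]$, $r\in[4\delta,5\delta]$ | $e$ | at least $2-5\delta$ |

Set $\delta_0=\delta$.

**The query bound.** Fix the algorithm's randomness. Consider a simulated run in which query $x_i$ is answered using the construction with $m$ replaced by $5i+5$, or arbitrarily if that construction is undefined. Then $x_i$ depends only on $v_1,\dots,v_{5i}$.

Concentration on the sphere and a union bound show that, for small $c$, the following holds with probability $1-o(1)$. For all $i\le N$ and $j>5i$, either $\|x_i\|>13$ or $\langle x_i,v_j\rangle<0.4$.

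A point within $6\delta$ of $\Gamma(t)$, with $t\ge5/2$, has inner product at least $0.5-0.03-0.05>0.4$ with $v_{j(t)}$. So $x_i$ can be within $6\delta$ of $\Gamma(t)$ only for $t<5i+5/2$. The truncated and full functions therefore agree near $x_i$, and the simulated run is the true run. No query reaches the region $t>m-1$, $r<5\delta$. Conditioning on near-orthogonality changes the probability by $o(1)$. ∎

### A.3 Proof of Lemma A.2

**Lemma A.2.** *Let $\Phi_t$ be the flow of the planar field $Z(q,p)=(p,-\sigma(q))$. It is a rotation on the unit disc, and*
$$\|D\Phi_t(w)\|\le2(1+|t|)(1+\|w\|^2).$$

*Proof.* The first claim is immediate. The energy $H=p^2/2+U(q)$ is conserved, and $2H\le\|w\|^2$. For $w\ne0$, let $\ell$ be the ratio of the largest to the smallest value of $\|Z\|$ on the orbit. If $H\le1/2$, then $\ell=1$. Otherwise $1\le\|Z\|^2\le2H$, using $\sigma^2\le2U$. Hence $\ell^2\le1+\|w\|^2$.

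Let $\xi(t)$ solve the linearized equation, and write $\xi=aZ+\xi_\perp$ with $\xi_\perp\perp Z$. The vector $Z$ solves the same equation and $DZ$ has trace zero, so $\det(Z,\xi)$ is constant. Thus $\|\xi_\perp(t)\|\le\ell\|\xi(0)\|$. Differentiating $a=\langle\xi,Z\rangle/\|Z\|^2$ gives

$$a'=\frac{\langle(DZ+DZ^\top)\xi_\perp,Z\rangle}{\|Z\|^2},\qquad |a'|\le\frac{2\|\xi_\perp\|}{\|Z\|}.$$

Integrating, $\|\xi(t)\|\le(2\ell+2|t|\ell^2)\|\xi(0)\|$. ∎

## B Convergence analysis for Algorithm 1

### B.1 Proof of Theorem 5.1

Lines 3–5 make sense for every $v\in([-D,D]^{\mathcal S})^T$. The map $v\mapsto(V_{\omega_t})_{t<T}$ is continuous and sends this cube into itself. By Brouwer's theorem it has a fixed point $v^*$.

Consider the run with $v^*$, and write $g_t=(g_t^\omega,g_t^z)=\nabla L_\rho(\omega_t,z_{t+1})$. Then $\omega_{t+1}=\omega_t-\eta g_t^\omega$ and $z_t=z_{t+1}+\eta g_t^z$. Smoothness gives

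$$
\begin{aligned}
L_\rho(\omega_{t+1},z_{t+1})&\le L_\rho(\omega_t,z_{t+1})-\tfrac\eta2\|g_t^\omega\|^2,\\
L_\rho(\omega_t,z_t)&\ge L_\rho(\omega_t,z_{t+1})+\tfrac\eta2\|g_t^z\|^2 .
\end{aligned}
$$

Subtract the first inequality from the second and sum over $t$:

$$
\frac\eta2\sum_{t<T}\|g_t\|^2\le L_\rho(0,z_0)-L_\rho(\omega_T,0)\le2B.
$$

The last step holds because both weight decay terms enter with a negative sign. Hence some $t$ has $\|g_t\|^2\le4BC/T\le\epsilon^2/4$.

Now replace $v^*$ by a grid point within $\zeta$ in the sup norm. Each backward step at most doubles the error in $z$ and adds $\zeta$, so every $z_t$ moves by at most $2^T\zeta$. Each forward step at most doubles the error in $\omega$ and adds $2^T\zeta$, so every $\omega_t$ moves by at most $4^T\zeta$. The gradient changes by at most $2C4^T\zeta=\epsilon/2$. Line 6 therefore succeeds for this grid point.

The total number of queries is $\mathcal O(T)\,(2+2D/\zeta)^{|\mathcal S|T}=\exp(\mathcal O(|\mathcal S|T^2))$. ∎

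## C Lower bound for the primal-dual formulation

Fix the field $\Lambda$ of Lemma A.1 in dimension $n$. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $n$. A function is *tame* if it is $C^\infty$ and its dimension, values, gradient and Hessian are bounded by $\mathrm{poly}$.

An objective *encodes* $\Lambda$ if two conditions hold.

1. Each query to its constituent functions can be answered with $\mathrm{poly}$ queries to $h,X,Y$.
2. For some $\delta\ge1/\mathrm{poly}$, every $\delta$-critical point yields, without further queries, a list of $\mathrm{poly}$ points one of which satisfies $\|\Lambda\|<\delta_0$.

By Lemma A.1, finding such a critical point takes $e^{cn}/\mathrm{poly}$ queries. The first condition will be evident from each formula below.

### C.1 Proof of Lemma C.1

The following argument adapts the gadget of Bernasconi and Castiglioni (2026) to an unconstrained domain.

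**Lemma C.1.** *For some $\ell\le\mathrm{poly}$ there is a tame $E$ on $\mathbb R^{2\ell}$ such that $\frac12\langle w,Jw\rangle+E(w)$ encodes $\Lambda$, where $J=\mathrm{diag}(I_\ell,-I_\ell)$.*

*Proof.* For a large absolute $K_0$, the map $\Theta(x)=x-\Lambda(K_0x)/K_0$ is supported in the unit ball and has norm at most $1$. Let $\epsilon_0=\delta_0/(2K_0)$. It suffices to find $x$ with $\|x-\Theta(x)\|\le\epsilon_0$.

Choose three smooth functions with bounded derivatives.

- $\chi:\mathbb R^n\to[0,1]$ equals $1$ for $\|y\|\le2$ and $0$ for $\|y\|\ge3$.
- $Q(y)=16\sigma(\|y\|^2/16)$, which equals $\|y\|^2$ for $\|y\|\le4$.
- $S:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

Use variables $x_{ji},y_{ji}\in\mathbb R^n$ for $1\le j\le n$ and integers $|i|\le n^2$. Put

$$
\xi_j=\sum_iQ(y_{ji})-2,\qquad s_j=S\Big(\frac{\sqrt n}{\epsilon_0}\big(\Theta_j(\xi)-\xi_j\big)\Big),\qquad H_j=\sum_i\chi(y_{ji})\langle y_{ji},\Theta(x_{ji})\rangle .
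$$

With $\lambda_i=i\epsilon_0/8$, define

$$
\Psi=\sum_{j,i}\langle x_{ji},y_{ji}\rangle-\sum_js_jH_j+\sum_{j,i}\lambda_iQ(y_{ji}).
$$

An orthogonal change of variables turns the first sum into $\frac12\langle w,Jw\rangle$. The rest is tame.

Take a $\delta$-critical point with $\delta=n^{-2}$, and let $\beta_j=\sum_lH_l\,\partial s_l/\partial\xi_j$. For each pair $(x,y)=(x_{ji},y_{ji})$,

$$\|y-s_j\chi(y)D\Theta(x)^\top y\|\le\delta,\tag{2}$$

$$\big\|x-s_j\nabla_y\big[\chi(y)\langle y,\Theta(x)\rangle\big]+(\lambda_i-\beta_j)\nabla Q(y)\big\|\le\delta.\tag{3}$$

By (2), $\|y\|<3$, so $\nabla Q(y)=2y$. If $\|x\|\ge1$, then (2) gives $\|y\|\le\delta$. If $\|x\|<1$, then (3) gives $\|y\|\le K/|\lambda_i-\beta_j|$. Summing over the evenly spaced $\lambda_i$ gives

$$|H_j|\le\sum_i\|y_{ji}\|\le K\ln n.$$

Hence $|\beta_j|\le Kn^{3/2}\ln n$. For large $n$, each $j$ therefore has an index $i$ with $|\lambda_i-\beta_j|\le\epsilon_0/16$.

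Suppose that $\Theta_j(\xi)-\xi_j\ge\epsilon_0/\sqrt n$ for some $j$. Then $s_j=1$ and $\xi_j\le1$, so all $\|y_{ji}\|^2\le3$. For the index $i$ just found, (3) gives $\|x_{ji}-\Theta(x_{ji})\|\le\delta+\epsilon_0/4\le\epsilon_0$.

Suppose instead that $\Theta_j(\xi)-\xi_j\le-\epsilon_0/\sqrt n$ for some $j$. Then $s_j=0$, so all $\|y_{ji}\|\le\delta$ by (2). This gives $\xi_j<-1\le\Theta_j(\xi)$, a contradiction.

If neither case occurs, then $\|\xi-\Theta(\xi)\|\le\epsilon_0$. So one of the points $\xi$ and $x_{ji}$ is a solution. ∎

### C.2 Proof of Lemma C.2

**Lemma C.2.** *There are tame $h_1,h_2$ and $0\le\kappa\le\mathrm{poly}$ such that*
$$G(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\kappa x_1y_1+h_1(x)-h_2(y)$$
*encodes $\Lambda$.*

*Proof.* **Two paths with a common endpoint.** Take $\ell,E,J$ from Lemma C.1. Let $\tau=10\ell$ and $A=7\tau^2$. Let $1/\Delta$ be a sufficiently large constant integer multiple of $\tau^7$, and let $m=\tau/\Delta$. The action of a path $q=(q_0,\dots,q_m)$ is

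$$
I(q)=\sum_{j<m}\Big[\frac{(q_{j+1}-q_j)^2}{2\Delta}-\Delta\,U(q_j)\Big].
$$

Take two paths $q,q'$ with $q_0'=0$ and $q_m=q'_m=:b$. The minimizing variables are $x=(q_0,\dots,q_{m-1})$. The maximizing variables are $y=(q'_1,\dots,q'_m)$. Set

$$
G_0=I(q)-I(q')-\frac1\Delta\Big[\frac{b^2}2-A^2U(b/A)\Big].
$$

The term $b^2/(2\Delta)$ in $I(q)$ cancels, leaving

$$
G_0=Q_1(x)-Q_2(y)-\frac{q_{m-1}b}\Delta-\Delta\sum_{j<m}U(q_j)+\Delta\sum_{j<m}U(q'_j)+\frac{A^2}\Delta U(b/A).\tag{4}
$$

Here $Q_1,Q_2$ are the kinetic energies of paths with one end pinned at zero. They are positive definite, with eigenvalues between $1/\mathrm{poly}$ and $\mathrm{poly}$. The last three terms have gradients and Hessians bounded by $\mathrm{poly}$.

**Every $\Delta^2$-critical point of $G_0$ has $|q_j|<1$ for all $j<m$.** Let $p_j=(q_{j+1}-q_j)/\Delta$, and define $p_j'$ likewise. Criticality says that each of the following is at most $\Delta^2$ in absolute value:

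- $p_0+\Delta\sigma(q_0)$;
- $p_j-p_{j-1}+\Delta\sigma(q_j)$ and $p'_j-p'_{j-1}+\Delta\sigma(q'_j)$, for $1\le j<m$;
- $p_{m-1}-p'_{m-1}-(b-A\sigma(b/A))/\Delta$.

The first two items give $|p_0|\le3\Delta$ and $|p_j|\le3\tau$. They also show that each $p'_j$ is within $3\tau$ of the mean value $b/\tau$.

If $b>A$, then $p'_{m-1}>4\tau$ and $b-A\sigma(b/A)\ge0$, which violates the third item. The case $b<-A$ is symmetric. So $|b|\le A$ and $|p_{m-1}-p'_{m-1}|\le\Delta^2$.

Put $w_j=(q_j,p_j)$ and $w'_j=(q'_j,p'_j)$. These points have norm at most $K\tau^2$, their momenta are at most $10\tau$, and $\|w_{m-1}-w'_{m-1}\|\le2\Delta^2$. Taylor expansion of the flow gives

$$\|w_{j+1}-\Phi_\Delta(w_j)\|\le K\tau\Delta^2,$$

and likewise for $w'$. By Lemma A.2, the maps $\Phi_t$ with $|t|\le\tau$ are $K\tau^5$-Lipschitz on a ball containing all these points. Pulling each one-step error back to time zero and summing gives

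$$
\|\Phi_{-j\Delta}(w_j)-w_0\|\le K\tau^7\Delta,\qquad\|\Phi_{-j\Delta}(w'_j)-w'_0\|\le K\tau^7\Delta.\tag{5}
$$

With $j=m-1$, this yields $\|w_0-w'_0\|\le K\tau^7\Delta$. Since $q'_0=0$ and $|p_0|\le3\Delta$, we get $\|w_0\|\le K\tau^7\Delta$. By (5) and the choice of $\Delta$, every $\Phi_{-j\Delta}(w_j)$ has norm less than $1$. The flow is a rotation there, so $\|w_j\|<1$.

**Inserting the hard problem.** Where all $|q_j|<1$, we have $\nabla_xG_0=Hx-(b/\Delta)e_{m-1}$ for a fixed symmetric tridiagonal matrix $H$. For $x$ supported in $\{1,\dots,m-2\}$,

$$x^\top Hx=\frac1\Delta\sum_j(x_{j+1}-x_j)^2-\Delta\sum_jx_j^2 .$$

This equals $2/\Delta-\Delta>1$ for a unit spike. For a tent of height $2$ and time length $4$, it is at most $4-16/3<-1$.

Place $\ell$ spikes and $\ell$ tents on separated supports in $\{1,\dots,m-2\}$. After scaling, we obtain vectors $x^{(1)},\dots,x^{(2\ell)}$ of norm at most $\mathrm{poly}$ with $\langle x^{(i)},Hx^{(l)}\rangle=J_{il}$. Define

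$$
w_i(x)=\langle x^{(i)},Hx\rangle/\nu,\qquad G=G_0+\nu^2E(w(x)).
$$

Choose $\nu=1/\mathrm{poly}$ so that the added term has gradient at most $\Delta^2/2$. A $\delta$-critical point of $G$ with $\delta\le\Delta^2/2$ is then $\Delta^2$-critical for $G_0$, so it has all $|q_j|<1$. At that point, the derivative of $G$ along $x^{(i)}$ is

$$\nu w_i+\nu J_{ii}\,\partial_iE(w)=\nu J_{ii}\big(Jw+\nabla E(w)\big)_i .$$

Thus $w(x)$ is $(\delta\cdot\mathrm{poly})$-critical for the objective of Lemma C.1, and $G$ encodes $\Lambda$.

**Normalization.** By (4), separate linear changes of $x$ and $y$, with polynomially bounded norms and inverses, put $G$ in the stated form. The resulting $h_i$ have gradients, Hessians and values at $0$ bounded by some $B_1\le\mathrm{poly}$.

To make them bounded, replace $h_i$ by $B_2\sigma(h_i/B_2)$ with $B_2=B_1(2B_1+3)$. This does not increase the gradient bound. The Hessian of the quadratic part has all singular values at least $1$, so every $1$-critical point has norm at most $2B_1+1$. The replacement changes nothing near such points. ∎

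### C.3 Proof of Lemma C.3

**Lemma C.3.** *There are tame $f,g$ with $1/4\le g\le3/4$ such that*
$$\Pi(\omega,u)=\tfrac12\|\omega\|^2-\tfrac12\|u\|^2+f(\omega)g(u)$$
*encodes $\Lambda$.*

*Proof.* Take $\kappa,h_1,h_2$ from Lemma C.2. Let

$$
\varphi(s)=\frac1{32}+\kappa(\kappa+1)\,\sigma\Big(\frac{s+\kappa/2}{\kappa+1}\Big),\qquad\psi(s)=\frac12+\frac{\sigma(16s)}{16}.
$$

Let $\Pi_0$ be the objective with product $\varphi(\omega_1)\psi(u_1)$, and consider a $\delta$-critical point of $\Pi_0$ with $(1+\kappa)\delta<1/32$.

We have $|\omega_1+\varphi'\psi|\le\delta$ and $0\le\varphi'\le\kappa$. So $\omega_1$ lies where $\varphi$ is affine with slope $\kappa$, and $\omega_1+\kappa/2$ is within $\delta$ of $-\kappa(\psi-\frac12)$. The condition on $u_1$ then gives

$$\big|u_1+\kappa^2(\psi-\tfrac12)\psi'-\psi'/32\big|\le(1+\kappa)\delta.$$

The second term is zero or has the sign of $u_1$. Hence $|u_1|<1/16$, where $\psi$ is affine too.

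In this region $\Pi_0$ is quadratic, with the same Hessian as the quadratic part of $G$. Its critical point $(\omega^*,u^*)$ has

$$u_1^*=\frac1{32(1+\kappa^2)},\qquad\omega_1^*=-\kappa(\tfrac12+u_1^*),$$

and all other coordinates zero. Our $\delta$-critical point lies within $\delta$ of it. Write $\varphi^*=\varphi(\omega_1^*)=u_1^*$ and $\psi^*=\frac12+u_1^*$. Both are at least $1/\mathrm{poly}$.

For a sufficiently small $\nu=1/\mathrm{poly}$, put $x=(\omega-\omega^*)/\nu$ and $y=(u-u^*)/\nu$, and define

$$
f(\omega)=\varphi(\omega_1)+\frac{\nu^2h_1(x)}{\psi^*},\qquad g(u)=\psi(u_1)-\frac{\nu^2h_2(y)}{\varphi^*}.
$$

These functions are tame, and $g\in[1/4,3/4]$. The polynomial bounds below do not depend on $\nu$.

Since $\|\nabla(\Pi-\Pi_0)\|\le\nu\cdot\mathrm{poly}$, every $\nu$-critical point of $\Pi$ lies in the affine region and has $\|(x,y)\|\le\mathrm{poly}$. There,

$$
\frac{\Pi-\Pi_0(\omega^*,u^*)}{\nu^2}=G(x,y)+\frac{\nu y_1h_1}{\psi^*}-\frac{\nu\kappa x_1h_2}{\varphi^*}-\frac{\nu^2h_1h_2}{\varphi^*\psi^*}.
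$$

The last three terms have gradient at most $\nu\cdot\mathrm{poly}$ in $(x,y)$. So a $\nu^2$-critical point of $\Pi$ gives a $(\nu\cdot\mathrm{poly})$-critical point of $G$. Choose $\nu$ so that this is below the accuracy required by Lemma C.2. ∎

### C.4 Proof of Theorem 5.2

Let $\pi$ be the uniform policy, independent of $\theta$. Put $\bar\gamma=\gamma^{k+1}$ and $\bar P=P_\pi^{k+1}$. The Bellman equation for $V^\pi$ gives

$$
L(V,\alpha,\pi)=\text{const}+\langle V-V^\pi,b(\alpha)\rangle,\qquad b(\alpha)=(1-\bar\gamma)\mu_0-(I-\bar\gamma\bar P^\top)\alpha.\tag{6}
$$

The affine map $b$ is injective. It vanishes at the distribution $\alpha^*=(1-\bar\gamma)(I-\bar\gamma\bar P^\top)^{-1}\mu_0$. Since $|\mathcal S|\ge2$, there is a distribution $\alpha^1\ne\alpha^*$ with full support. Choose $e$ with $\langle e,b(\alpha^1)\rangle=1$.

With $f,g$ from Lemma C.3, set

$$
V_\omega=V^\pi+\nu f(\nu\omega)\,e,\qquad\alpha_u=\alpha^*+g(\nu u)(\alpha^1-\alpha^*),\qquad\rho=\nu^3 .
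$$

Then $\alpha_u\ge\alpha^1/4$. Assumptions 5.1 and 5.2 hold for a sufficiently small $\nu=1/\mathrm{poly}$ and all large $n$. By (6),

$$L_\rho=\text{const}+\nu\,\Pi(\nu\omega,\nu u)-\tfrac\rho2\|\theta\|^2 .$$

So $L_\rho$ encodes $\Lambda$. For an absolute $K$ and all large $n$, the networks have at most $n^K$ parameters, and finding an $n^{-K}$-stationary point takes at least $e^{\sqrt n}$ queries. Take $n=\lfloor\epsilon^{-1/K}\rfloor$. ∎

### C.5 Proof of Proposition 5.2

For the upper bound, project each update of Algorithm 1. The two smoothness inequalities in Appendix B hold with $g_t$ replaced by the projected step divided by $\eta$. Projections are nonexpansive, so the rounding argument holds with a mesh smaller by a constant factor.

For the lower bound, write the objective of Lemma C.2 as $G_1(x)-G_2(y)+\kappa x_1y_1$, and take $\omega=x$ and $z=y$. Use the policy and notation of (6), with $b_1=b(\alpha^1)$.

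Since $|\mathcal S|\ge4$, there are vectors $a_2,a_3$ with entries summing to zero whose images $b_2,b_3$ under the linear part of $b$ make $b_1,b_2,b_3$ linearly independent. Choose $e_i$ with $\langle e_i,b_j\rangle=\mathbf 1\{i=j\}$, and set

$$
\alpha=\alpha^1+\nu\big(G_2(y)a_2+y_1a_3\big),\qquad V=V^\pi+\nu\big(\nu G_1(x)e_1-e_2+\kappa x_1e_3\big).
$$

Then $L=\text{const}+\nu^2G$. Constrain $x$ and $y$ to balls of radius $2B_1+2$. The assumptions hold on these balls for a small $\nu=1/\mathrm{poly}$.

Suppose the projected step has length at most $\eta\nu^2\delta$ and ends at $(x^+,y^+)$. The optimality conditions for projection give multipliers $\lambda_1,\lambda_2\ge0$, each zero unless the corresponding point is on the boundary, such that at $(x^+,y^+)$

$$\big\|(\nabla_xG+\lambda_1x^+,\ -\nabla_yG+\lambda_2y^+)\big\|\le\delta\cdot\mathrm{poly}.$$

Take the inner product with $(x^+,y^+)$. The coupling terms cancel, so $\|(x^+,y^+)\|\le2B_1+1$ for small $\delta$. Both multipliers vanish, and $(x^+,y^+)$ is $(\delta\cdot\mathrm{poly})$-critical for $G$. The bound follows as in Section C.4. ∎

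## D Extension to other update rules

### D.1 Proof of Theorem 5.3

Constants in this proof may depend on $F$ and $\Omega$.

**Upper bounds.** If the Jacobian is symmetric, then $F=\nabla E$ for a bounded $E$ on $\Omega$. So $F_\rho$ is the gradient of $E(V_\omega)+\frac\rho2\|\omega\|^2$, and gradient descent from $0$ needs $\mathcal O(\epsilon^{-2})$ queries.

For any $F$, the field $F_\rho$ is $K$-Lipschitz and has a zero of norm at most $K/\rho$. Searching a net takes $(K/(\rho\epsilon))^d$ queries.

**A normal form for the rule.** Suppose $\partial_iF_j\ne\partial_jF_i$ at some table. Freeze all other entries, and consider the planar one-form $\beta=F_i\,dv_i+F_j\,dv_j$. Near that table $d\beta\ne0$, so there is a nearby point where $\beta\ne0$ as well.

By the flow-box theorem, the line field $\ker\beta$ has a local first integral $\psi$ with $d\psi\ne0$. Hence $\beta=\varphi\,d\psi$, and we may normalize $\varphi=1$ and $\psi=0$ at the point. Since $d\varphi\wedge d\psi=d\beta\ne0$, the pair $(\varphi,\psi)$ is a local coordinate system. Let $\Xi$ be its inverse, defined on a neighborhood of the square $|\varphi-1|,|\psi|\le3\tau$ for some $\tau\le1/2$.

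For any network of the form $V_\omega=\Xi(\varphi(\omega),\psi(\omega))$,

$$F_\rho=\rho\omega+\varphi\nabla\psi.\tag{7}$$

**A hard field with one non-gradient coordinate.** Apply Lemma A.1 with $n=d-1$. Let $A=1+\sup|X|+\sup|Y|$. For $(x,\lambda)\in\mathbb R^{d-1}\times\mathbb R$, define

$$
H=h(x)+A\sigma(\lambda/A)Y(x),\qquad Z=-X(x)-Y(x),\qquad\tilde\Lambda=(x,\lambda)+\nabla H+Ze_d .
$$

If $|\lambda|\ge A$, the last coordinate of $\tilde\Lambda$ has absolute value at least $1$. Otherwise $\tilde\Lambda=(x+\nabla h+\lambda\nabla Y,\ \lambda-X)$, so $\|\Lambda(x)\|\le K\|\tilde\Lambda\|$. Thus there is a constant $\delta_1\in(0,1)$ such that $\|\tilde\Lambda\|\le\delta_1$ implies $\|\Lambda(x)\|<\delta_0$.

**The network.** For a small constant $\nu$, write $\omega=(x,\lambda-\tau/\nu)$ and set

$$\varphi=1+\nu Z/\tau,\qquad\psi=\tau\sigma(\nu\lambda)+\nu^2H .$$

If $\nu$ is small, these values lie in the square, and the network's gradients and Hessians have norm at most $1$. With $\rho=\nu^2$, equation (7) becomes

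$$
\frac{F_\rho}{\nu^2}=\tilde\Lambda+\big(\sigma'(\nu\lambda)-1\big)\Big(\frac\tau\nu+Z\Big)e_d+\frac{\nu Z}\tau\nabla H .
$$

If $|\nu\lambda|>1$, the last coordinate has absolute value at least $(1-\tau)/\nu-K>1$. If $|\nu\lambda|\le1$, the middle term vanishes and the last term has norm at most $\delta_1/2$. So $\|F_\rho\|\le\nu^2\delta_1/2$ implies $\|\Lambda(x)\|<\delta_0$.

Each query to the network uses one query to $h,X,Y$. Lemma A.1 therefore gives the lower bound $2^{\Omega(d)}$.

For $\rho<\nu^2$, use the network $\omega\mapsto V_{s\omega}$ with $s=\sqrt\rho/\nu$. Its field is $sF_{\nu^2}(s\omega)$. The same lower bound then holds at accuracy $\nu\delta_1\sqrt\rho/2$. ∎

### D.2 Proof of Corollary 5.1

For TD(0), $F(V)=\mathrm{diag}(w)(V-R_\pi-\gamma P_\pi V)$. Its Jacobian is symmetric exactly when $\mathrm{diag}(w)P_\pi$ is.

For Q-learning,

$$F_{sa}(Q)=w(s,a)\Big(Q(s,a)-R(s,a)-\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a')\Big).$$

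Take $\Omega$ to be a small ball on which the greedy actions are unique. The Jacobian row of a non-greedy pair has a nonzero off-diagonal entry, while its column has none.

For a shared primal-dual network, the table consists of $V$ and the logits of $\alpha$ and $\pi$. The rule is $F=(\nabla_VL,-\nabla_{\text{logits}}L)$. Its Jacobian is symmetric only if the mixed derivatives of $L$ in $V$ and the logits vanish. By (6), which holds for any policy, they do not vanish when $|\mathcal S|\ge2$. ∎
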